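\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{A short derivation of the optimal smoothing factors of additive Vanka-type smoothers for the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greif and He found the optimal smoothing factors of the element-wise and vertex-wise additive Vanka smoothers for the centered finite difference Laplacian in one and two dimensions. Their setting, and ours, is local Fourier analysis on a uniform grid with standard coarsening and natural patch weights. We give a short proof of their result that uses no entrywise matrix inversion, no derivatives and no examination of boundary segments. All four patches are complete bipartite graphs, so a single formula gives all four symbols. Once the symbols are expanded about the checkerboard mode, their extreme values can be read off. In the same setting, we also obtain closed-form optimal smoothing factors for both Vanka smoothers and for mass-based relaxation in every dimension $d\ge2$.
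\end{abstract}

\section{Introduction}

Our model problem is the Poisson equation in $d$ space dimensions,
\begin{equation}
-\Delta u=f,
\end{equation}
on a uniform grid with meshsize $h$. We label the grid points by $\mathbb Z^d$ and write $m=2d$ for the number of neighbors of a point. Centered differences give a linear system $A_hu_h=b_h$, where
\begin{equation}\label{eq:A}
(A_hu)(p)=\frac1{h^2}\Big(m\,u(p)-\sum_{|p'-p|=1}u(p')\Big).
\end{equation}
This is the three-point stencil in one dimension (1D) and the five-point stencil in two dimensions (2D).

The speed of a multigrid solver for this system depends largely on its smoother, whose quality is commonly measured by the smoothing factor of local Fourier analysis (LFA) \cite{TOS}. Vanka-type smoothers \cite{Vanka} solve small problems on overlapping patches, and their additive versions can treat the patches in parallel. LFA for additive versions has been developed for the Stokes equations \cite{FHM}, for discontinuous Galerkin methods \cite{HRD}, and in a general framework \cite{Pe}. The smoothers have also been applied to complex-shifted Laplacians \cite{HL} and to the Helmholtz equation \cite{YHT}.

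The main result of Greif and He \cite[Theorems 3.1--3.3 and 3.5]{GH} gives the optimal smoothing factor and the unique optimal damping parameter for two patches, in 1D and 2D. (We refer throughout to the first arXiv version of \cite{GH}.) Their proof inverts four local matrices and derives four symbols separately. Three of the symbols are then differentiated. The hardest case, the element-wise patch in 2D, involves a system of equations for the critical points and a study of boundary values.

Two later papers contain the range computation for that case within more general ones. He \cite[Theorem 3.1]{He} allows a shift in the Laplacian, and again works with critical points and boundary segments. He, Liu and Wang \cite[Appendix A]{HLW} consider a two-parameter family of nine-point stencils. They cut the frequency region in two and reduce the problem to polynomials in one variable, which they analyze by differentiation and case distinctions.

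In this work we prove the whole result from two observations. First, the adjacency matrix $B$ of each patch satisfies $B^3=\kappa B$, where $\kappa$ is the number of edges. This replaces the four inversions by one identity. Second, in the variables $1+\cos\theta_j$ the symbols can be bounded term by term. The hardest case becomes
\[
0\le (a-b)^2+ab(a+b)=a^2+b^2+ab(a+b-2)\le 1+4+2
\qquad(0\le a\le1,\ 0\le b\le2).
\]
The other smoothing theorems of \cite{GH}, on Jacobi and mass-based relaxation, also receive short proofs. Finally, we treat the Vanka smoothers in dimensions $d\ge3$, which are not analyzed there. Formulas valid in all dimensions were obtained earlier for lexicographic Gauss--Seidel by Hocking and Greif \cite{HG}.

Section \ref{sec:vanka} defines the smoothers. Section \ref{sec:lfa} contains the analysis: the proof of the main result ends with Section \ref{sec:2d}, and the two subsections after it are extensions. Section \ref{sec:values} lists numerical values of the formulas, and Section \ref{sec:concl} concludes.

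\section{Vanka-type smoother}\label{sec:vanka}

As usual in LFA, we work on the infinite grid. A \emph{patch} is a set $P\subset\mathbb Z^d$ of $n$ points. The smoother uses all translates $z+P$, $z\in\mathbb Z^d$, with restriction operators $(V_zu)(p)=u(z+p)$, $p\in P$. All translates have the same symmetric positive definite local matrix,
\[
A_P=V_zA_hV_z^T=h^{-2}(mI-B),
\]
where $B$ is the adjacency matrix of $P$ as an induced subgraph of the grid. Every grid point lies in $n$ translates, so the natural weights all equal $1/n$. The Vanka operator and the relaxation error operator are
\begin{equation}\label{eq:M}
M=\frac1n\sum_{z\in\mathbb Z^d}V_z^TA_P^{-1}V_z,
\qquad S=I-\omega MA_h .
\end{equation}

As in \cite{GH,HRD}, we consider the \emph{element-wise} patch $P_e=\{0,1\}^d$ and the \emph{vertex-wise} patch $P_v$, which consists of the origin and its $m$ neighbors. Subscripts $e$ and $v$ indicate the patch. In Figure \ref{fig:patch} the grid is colored like a checkerboard. In each of the four patches, every black point is adjacent to every white point, so the graph is \emph{complete bipartite}. The same is true of $P_v$ in any dimension.

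\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\draw (0,0)--(1,0);
\draw (2.5,0)--(4.5,0);
\draw (6,-0.5) rectangle (7,0.5);
\draw (8.5,0)--(10.5,0) (9.5,-1)--(9.5,1);
\foreach \x/\y in {0/0,3.5/0,6/-0.5,7/0.5,9.5/0}
  \draw[fill=black] (\x,\y) circle (3pt);
\foreach \x/\y in {1/0,2.5/0,4.5/0,7/-0.5,6/0.5,8.5/0,10.5/0,9.5/1,9.5/-1}
  \draw[fill=white] (\x,\y) circle (3pt);
\end{tikzpicture}
\caption{From left to right: $P_e$ and $P_v$ in 1D, then $P_e$ and $P_v$ in 2D.}\label{fig:patch}
\end{figure}

\section{Local Fourier analysis}\label{sec:lfa}

Let $\iota^2=-1$. The symbol of an operator is its eigenvalue on the mode $\varphi(p)=e^{\iota\bth\cdot p}$, and is marked by a tilde. We write $\lambda=\widetilde M\widetilde A_h$. Standard coarsening, which is assumed throughout, has the high frequencies
\[
T^{\rm high}=\left[-\tfrac\pi2,\tfrac{3\pi}2\right)^d\setminus\left[-\tfrac\pi2,\tfrac\pi2\right)^d .
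\]

\begin{definition}
The smoothing factor of $S$ and its optimal value are
\[
\mu(\omega)=\max_{\bth\in T^{\rm high}}|1-\omega\lambda(\bth)|,
\qquad \mu_{\rm opt}=\min_{\omega\in\mathbb R}\mu(\omega).
\]
\end{definition}

The minimization over $\omega$ is standard. Suppose that $\lambda$ is real, with minimum $\lambda_0>0$ and maximum $\lambda_1$ on $T^{\rm high}$. Then $\mu(\omega)>1$ for $\omega<0$, and $\mu(\omega)=\max\{1-\omega\lambda_0,\ \omega\lambda_1-1\}$ for $\omega\ge0$. The first entry strictly decreases and the second strictly increases, so the \emph{unique} minimizer is the point where they meet:
\begin{equation}\label{eq:opt}
\omega_{\rm opt}=\frac2{\lambda_0+\lambda_1},\qquad
\mu_{\rm opt}=\frac{\lambda_1-\lambda_0}{\lambda_1+\lambda_0}.
\end{equation}
It therefore suffices to find $\lambda_0$ and $\lambda_1$. Table \ref{tab:main} collects the values to be proved.

\begin{table}[ht]
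\caption{The result of Greif and He \cite{GH}.}\label{tab:main}
\medskip\centering
\begin{tabular}{lccc}
\hline
Patch & $[\lambda_0,\lambda_1]$ & $\omega_{\rm opt}$ & $\mu_{\rm opt}$\\ \hline
1D, element-wise & $[4/3,\ 3/2]$ & $12/17$ & $1/17$\\
1D, vertex-wise & $[100/81,\ 4/3]$ & $81/104$ & $1/26$\\
2D, element-wise & $[3/4,\ 4/3]$ & $24/25$ & $7/25$\\
2D, vertex-wise & $[7/10,\ 8/5]$ & $20/23$ & $9/23$\\ \hline
\end{tabular}
\end{table}

We use variables that vanish at the checkerboard mode $\bth=(\pi,\dots,\pi)$:
\[
a_j=1+\cos\theta_j,\qquad t=\frac{a_1+\dots+a_d}{d},
\qquad\text{so that}\qquad \widetilde A_h=\frac{m(2-t)}{h^2}.
\]
The high frequencies give exactly the points of $[0,2]^d$ with some $a_j\le1$. All symbols below are symmetric in the $a_j$, so we may take the region to be
\begin{equation}\label{eq:box}
0\le a_1\le1,\qquad 0\le a_j\le2\quad(j\ge2).
\end{equation}
On it, $t$ ranges over $[0,2-1/d]$. In 1D and 2D we write $a=a_1$ and $b=a_2$.

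\subsection{A common symbol for the Vanka patches}

The first formula in the next lemma is the scalar case of the symbol in \cite{FHM}, which is also the starting point of \cite{GH}. The second is what removes the inversions.

\begin{lemma}\label{lem:symbol}
Let $\phi=(e^{\iota\bth\cdot p})_{p\in P}$. For any patch, $\widetilde M=\frac1n\phi^*A_P^{-1}\phi$. If the graph of $P$ is complete bipartite with $\kappa<m^2$ edges, then
\begin{equation}\label{eq:symbol}
\widetilde M=\frac{h^2}{m}\left(1+\frac{m\,\phi^*B\phi+\|B\phi\|^2}{n(m^2-\kappa)}\right).
\end{equation}
\end{lemma}

\begin{proof}
Since $V_z\varphi=e^{\iota\bth\cdot z}\phi$, definition \eqref{eq:M} gives
\[
(M\varphi)(x)=\frac1n\sum_{p\in P}e^{\iota\bth\cdot(x-p)}(A_P^{-1}\phi)_p
=\varphi(x)\,\frac1n\phi^*A_P^{-1}\phi .
\]
In a complete bipartite graph, a walk of three steps joins points of opposite colors. Its two intermediate points, one of each color, can be chosen freely, in $\kappa$ ways. Hence $B^3=\kappa B$, and so
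\[
(mI-B)\big((m^2-\kappa)I+mB+B^2\big)=m(m^2-\kappa)I .
\]
This expresses $A_P^{-1}$ in terms of $I$, $B$ and $B^2$. With $\phi^*\phi=n$ it gives \eqref{eq:symbol}.
\end{proof}

Write $c_j=\cos\theta_j$, and let $c=t-1$ be the mean of the $c_j$. Each edge in direction $j$ contributes $2c_j$ to $\phi^*B\phi$. The entry $(B\phi)_p$ is the sum of $\phi$ over the neighbors of $p$ in the patch. It has modulus $1$ if $p$ has one neighbor, and it equals $mc$ at the center of $P_v$. At the corners of the square its squared modulus is $2+2\cos(\theta_1\pm\theta_2)$, each sign occurring twice. Thus \eqref{eq:symbol} gives the last column of
\begin{equation}\label{eq:list}
\renewcommand{\arraystretch}{2.1}
\begin{array}{l|cccc|l}
 & n&\kappa&\phi^*B\phi&\|B\phi\|^2&\ \widetilde M/h^2\\ \hline
P_e,\ \text{1D}&2&1&2c_1&2&\ \dfrac{2+c_1}3=\dfrac{1+a}{3}\\
P_e,\ \text{2D}&4&4&4(c_1+c_2)&8+8c_1c_2&\ \dfrac{7+2(c_1+c_2)+c_1c_2}{24}=\dfrac{4+a+b+ab}{24}\\
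P_v&m+1&m&2mc&m+m^2c^2&\ \dfrac{m+2c+c^2}{m^2-1}=\dfrac{m-1+t^2}{m^2-1}
\end{array}
\end{equation}
Multiplying the last row by $\widetilde A_h$, we have in every dimension
\begin{equation}\label{eq:lv}
\lambda_v=\frac{m}{m^2-1}\Big(2(m-1)-(m-2)t-q(t)\Big),\qquad q(t)=t(1-t)^2 .
\end{equation}

\subsection{Smoothing factors in 1D}

\begin{theorem}[\cite{GH}]\label{thm:1d}
In 1D, the optimal smoothing factors of $S_e$ and $S_v$ are $\frac1{17}$ and $\frac1{26}$. They are attained only at $\omega=\frac{12}{17}$ and $\omega=\frac{81}{104}$, respectively.
\end{theorem}

\begin{proof}
Here $t=a\in[0,1]$, and \eqref{eq:list} and \eqref{eq:lv} give
\[
\lambda_e=\tfrac43+\tfrac23\,a(1-a),\qquad \lambda_v=\tfrac43-\tfrac23\,q(a).
\]
By the arithmetic--geometric mean (AM--GM) inequality,
\begin{equation}\label{eq:q}
0\le a(1-a)\le\tfrac14,\qquad
0\le q(a)=\tfrac12(2a)(1-a)(1-a)\le\tfrac4{27}.
\end{equation}
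The lower bounds are attained at $a=0$, and the upper bounds at $a=\frac12$ and $a=\frac13$. The ranges of $\lambda_e$ and $\lambda_v$ are therefore $[\frac43,\frac32]$ and $[\frac{100}{81},\frac43]$. Now apply \eqref{eq:opt}.
\end{proof}

\subsection{Smoothing factors in 2D}\label{sec:2d}

\begin{theorem}[\cite{GH}]\label{thm:2d}
In 2D, the optimal smoothing factors of $S_e$ and $S_v$ are $\frac7{25}$ and $\frac9{23}$. They are attained only at $\omega=\frac{24}{25}$ and $\omega=\frac{20}{23}$, respectively.
\end{theorem}

\begin{proof}
Here $a\in[0,1]$ and $b\in[0,2]$. By \eqref{eq:list},
\[
12\lambda_e=(4+a+b+ab)(4-a-b)=16-D,\qquad D=(a-b)^2+ab(a+b).
\]
Since $0\le ab\le2$ and $a+b-2\le1$,
\[
0\le D=a^2+b^2+ab(a+b-2)\le1+4+2=7 .
\]
The bounds are attained at $(a,b)=(0,0)$ and $(1,2)$, so the range of $\lambda_e$ is $[\frac34,\frac43]$.

By \eqref{eq:lv}, $\lambda_v=\frac4{15}(6-2t-q(t))$ with $t\in[0,\frac32]$. The function $q$ is at most $\frac4{27}$ on $[0,1]$, by \eqref{eq:q}, and then increases to $q(\frac32)=\frac38$. So both $2t$ and $q(t)$ are smallest at $t=0$ and largest at $t=\frac32$, and the range of $\lambda_v$ is $[\frac7{10},\frac85]$. Now apply \eqref{eq:opt}.
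\end{proof}

This completes the proof of Table \ref{tab:main}.

\begin{remark}
Damped Jacobi, $M=\frac{h^2}{m}I$, has $\lambda=2-t$, with range $[\frac1d,2]$. By \eqref{eq:opt} its optimal factor is the classical $\frac{2d-1}{2d+1}$, attained only at $\omega=\frac{2d}{2d+1}$. The case $d=3$ is \cite[Theorem 3.6]{GH}.
\end{remark}

\subsection{Extension to higher dimensions}

For $d\ge3$ the cube $P_e$ is no longer complete bipartite. We use instead two standard tools for Kronecker sums: tensor-product diagonalization \cite{LRT} and an integral representation of the inverse, as in \cite{Gras}. The argument also gives a second proof of the element-wise part of Theorem \ref{thm:2d}.

\begin{theorem}\label{thm:alld}
For $d\ge2$, the optimal smoothing factors of $S_e$ and $S_v$ are
\[
\mu_{e,\rm opt}=\frac{(d-1)(2d+3)}{(d+3)(2d+1)},\qquad
\mu_{v,\rm opt}=\frac{(2d-1)(d^2-1)}{2d^3+d^2+2d-1}.
\]
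They are attained only at $\omega=\frac{3d(d+2)}{(d+3)(2d+1)}$ and $\omega=\frac{d^2(2d+1)}{2d^3+d^2+2d-1}$, respectively.
\end{theorem}

\begin{proof}
For the vertex-wise patch, $t\in[0,2-\frac1d]$ and $2-\frac1d\ge\frac32$. As in 2D, both subtracted terms in \eqref{eq:lv} are smallest at the left endpoint and largest at the right one. The range of $\lambda_v$ is thus
\[
\left[\frac{2(d^2+2d-1)}{d^2(2d+1)},\ \frac{4d}{2d+1}\right].
\]

For the element-wise patch, put $s_j=\sin^2(\theta_j/2)=1-a_j/2$ and $\sigma=\sum_js_j$. Then $\widetilde A_h=4\sigma/h^2$, and $\frac12\le\sigma\le d$ by \eqref{eq:box}. The matrix $h^2A_P$ is the Kronecker sum of $d$ copies of $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, which has eigenvalues $1$ and $3$ with eigenvectors $(1,\pm1)/\sqrt2$. The vector $\phi/\sqrt n$ is the tensor product of the vectors $(1,e^{\iota\theta_j})/\sqrt2$, whose components in that eigenbasis have squared moduli $1-s_j$ and $s_j$. By Lemma \ref{lem:symbol},
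\[
\frac{\widetilde M_e}{h^2}
=\sum_{J\subseteq\{1,\dots,d\}}\frac{\prod_{j\in J}s_j\prod_{j\notin J}(1-s_j)}{d+2|J|}
=\frac12\int_0^1x^{d/2-1}\prod_{j=1}^d(1-s_j+s_jx)\,dx .
\]
Substituting $x=1-w/\sigma$ gives
\[
\lambda_e=2\int_0^\sigma\Big(1-\frac w\sigma\Big)^{d/2-1}\prod_{j=1}^d\Big(1-\frac{s_jw}{\sigma}\Big)\,dw .
\]
The numbers $s_jw/\sigma$ lie in $[0,1]$ and have sum $w$. So the product is at least $1-w$, and by AM--GM it is at most $(1-w/d)^d$. Since the integrand is nonnegative, $\frac d2-1\ge0$ and $\frac12\le\sigma\le d$, we obtain
\[
\frac1d+\frac1{d+2}=2\int_0^{1/2}(1-2w)^{d/2-1}(1-w)\,dw
\ \le\ \lambda_e\ \le\
2\int_0^d\Big(1-\frac wd\Big)^{3d/2-1}dw=\frac43 .
\]
The bounds are attained at $\bth=(\frac\pi2,0,\dots,0)$ and $\bth=(\pi,\dots,\pi)$. Applying \eqref{eq:opt} to the two ranges finishes the proof.
\end{proof}

\subsection{Mass-based relaxation}

Let $Q$ be $h^2$ times the $d$-fold tensor product of the stencil $\frac16[\,1\ \ 4\ \ 1\,]$. It is a scaled mass matrix of multilinear finite elements, and
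\[
\widetilde Q=\frac{h^2}{3^d}\prod_{j=1}^d(1+a_j).
\]
Comparison with \eqref{eq:list} recovers the relations found in \cite{GH}, namely $M_e=Q$ in 1D and $M_e=\frac38Q+\frac{h^2}8I$ in 2D. These relations led Greif and He to propose $Q$ itself as a smoother. Their analysis in three dimensions searches for critical points and then checks four types of boundary faces. One application of AM--GM and one elementary product bound suffice in any dimension $d\ge2$.

\begin{theorem}\label{thm:mass}
Let $d\ge2$ and $r=3-2/d$. The optimal smoothing factor of $I-\omega QA_h$ is $\frac{r^d-d}{r^d+d}$, and it is attained only at $\omega=\frac{3^d}{2(r^d+d)}$.
\end{theorem}

\begin{proof}
Put $y=\sum_ja_j\in[0,2d-1]$. Then $\lambda=2\cdot3^{-d}F$, where $F=(2d-y)\prod_j(1+a_j)$. We have
\[
F\ge(2d-y)(1+y)=2d+y(2d-1-y)\ge2d,
\]
with equality when all $a_j=0$. Next, since $r\ge2$ and $a_1\le1$, the $d+1$ positive numbers
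\[
\tfrac r2(1+a_1),\quad 1+a_2,\ \dots,\ 1+a_d,\quad 2d-y
\]
have sum $3d-1+\frac r2+(\frac r2-1)a_1\le3d-2+r=(d+1)r$. By AM--GM, $\frac r2F\le r^{d+1}$. Equality holds at $a_1=1$, $a_2=\dots=a_d=r-1$, which lies in \eqref{eq:box}. So the range of $F$ is $[2d,2r^d]$, and \eqref{eq:opt} applies.
\end{proof}

The cases $d=2$ and $d=3$ are Theorems 3.4 and 3.7 of \cite{GH}.

\section{Numerical values}\label{sec:values}

Table \ref{tab:values} evaluates the formulas in two and three dimensions; no multigrid runs are involved. The 2D entries, and the Jacobi and mass-based entries in 3D, agree with \cite[Table 2]{GH}. In 3D the element-wise smoother is the best of the four, although the optimized seven-point stencil of \cite{HLW} has the still smaller factor $25/73$.

\begin{table}[ht]
\caption{Optimal damping parameters and LFA smoothing factors.}\label{tab:values}
\medskip\centering
\begin{tabular}{lcccc}
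\hline
 & Jacobi & Element-wise & Vertex-wise & Mass-based\\ \hline
\multicolumn{5}{c}{2D}\\
$\omega_{\rm opt}$ & $4/5$ & $24/25$ & $20/23$ & $3/4$\\
$\mu_{\rm opt}$ & $3/5=0.600$ & $7/25=0.280$ & $9/23\approx0.391$ & $1/3\approx0.333$\\ \hline
\multicolumn{5}{c}{3D}\\
$\omega_{\rm opt}$ & $6/7$ & $15/14$ & $63/68$ & $729/848$\\
$\mu_{\rm opt}$ & $5/7\approx0.714$ & $3/7\approx0.429$ & $10/17\approx0.588$ & $131/212\approx0.618$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

The four optimal smoothing factors of Greif and He, with their unique damping parameters, follow from the identity $B^3=\kappa B$ and a few elementary inequalities. Short additional arguments cover both patches and the mass-based smoother in all dimensions $d\ge2$. These results concern the LFA smoothing factor for the operator \eqref{eq:A} with standard coarsening. We make no claim about two-grid convergence factors or boundary effects.

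\end{document}
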